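# SHARP STOPPING TOLERANCES FOR DIRECTIONAL AND LINEAR CONVERGENCE OF THE PROXIMAL POINT ALGORITHM IN FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Rockafellar showed that, in finite dimensions, proximal point iterates approach their limit along the normal cone to the solution set, and that an error bound in those directions alone yields Q-linear convergence. His theorem limits each error to a summable multiple of the squared step length. We allow errors of $\theta_k$ times the step length and determine how large $\theta_k$ can be in a convergent run.

When the proximal parameters $c_k\ge1$ are nondecreasing or have a finite limit, both conclusions hold if $\theta_k=o\big((c_0^2+\dots+c_k^2)^{1/2}/(c_0+\dots+c_k)\big)$. For nonincreasing tolerances this is also necessary. For such tolerances and parameters with a finite limit, the linear rate by itself requires exactly $\theta_k=O(k^{-1/2})$. If the tolerances must work for all parameter sequences, the exact condition is square summability.

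For subgradient mappings of variationally convex functions, $\theta_k\to0$ suffices. Both conclusions also extend to variable metrics of bounded variation with a positive-definite limit, under square-summable tolerances.

**Keywords:** *proximal point algorithm, local maximal monotonicity, relative errors, nonunique solutions, directional convergence, linear convergence, self-contracted sequences, variable metrics*

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space of finite dimension $n$, let $T:\mathcal H\rightrightarrows\mathcal H$ be maximal monotone, and let $Z=T^{-1}(0)$. The proximal point algorithm [11] looks for a point of $Z$ through the iterations

$$z^{k+1}\approx P_k(z^k),\qquad P_k=(I+c_kT)^{-1},\qquad 1\le c_k\to c_\infty\le\infty. \tag{1.1}$$

We measure their accuracy by the relative test

$$\|z^{k+1}-P_k(z^k)\|\le\theta_k\|z^{k+1}-z^k\|,\qquad \theta_k\in[0,1]. \tag{1.2}$$

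A *run* will mean a sequence that satisfies (1.2), never enters $Z$, and converges to some $\bar z\in Z$. Write $r_k=\|z^k-\bar z\|$, and let $N$ be the normal cone to $Z$ at $\bar z$.

The late iterations of a run involve only the part of $\operatorname{gph}T$ near $(\bar z,0)$. A mapping that is maximal monotone in a neighborhood of that pair agrees there with a globally maximal monotone one. Our results on runs therefore also cover the localized algorithm of Pennanen [10] and Rockafellar [12].

Linear convergence was obtained in [11] for a unique solution, and by Luque [8] for the distance to a general solution set. Rockafellar [12] found that an error bound is needed only near the normal directions: there should exist $\varepsilon>0$ and $a\ge0$ such that

$$\left.\begin{array}{c}w\in T(z),\quad 0<\|w\|<\varepsilon,\quad 0<\|z-\bar z\|<\varepsilon,\\[2pt] \operatorname{dist}\Big(\dfrac{w}{\|w\|},N\Big)<\varepsilon,\quad \operatorname{dist}\Big(\dfrac{z-\bar z}{\|z-\bar z\|},N\Big)<\varepsilon\end{array}\right\}\ \Longrightarrow\ \operatorname{dist}(z,Z)\le a\|w\|. \tag{1.3}$$

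His main theorem [12, Theorem 2.3] assumes errors of at most $\varepsilon_k\min\{1,\|z^{k+1}-z^k\|^2\}$, with $\sum\varepsilon_k<\infty$. It concludes that

$$\operatorname{dist}\Big(\frac{z^k-\bar z}{r_k},N\Big)\to0,\qquad \operatorname{dist}\Big(\frac{z^k-z^{k+1}}{\|z^k-z^{k+1}\|},N\Big)\to0, \tag{D}$$

and that, under (1.3),

$$\limsup_{k\to\infty}\frac{r_{k+1}}{r_k}\le\frac{a}{\sqrt{a^2+c_\infty^2}}. \tag{L}$$

The right side of (L) is $0$ when $c_\infty=\infty$.

Bauschke, Krishan Lal and Wang [1] extended (D) to Fejér monotone sequences, but a run under (1.2) need not be Fejér monotone. Rockafellar [13] proved Q-linear convergence with variable metrics and summable relative tolerances, and Li, Rockafellar and Sun [7] admitted semidefinite metrics. Both assume metric subregularity, which is an error bound in all directions. Han and He [6] showed that square-summable relative tolerances ensure convergence. Solodov and Svaiter [14] permit constant tolerances by adding a projection step to the algorithm.

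We ask which tolerances preserve (D) and (L) for the unmodified algorithm when only (1.3) is available. The answer involves

$$t_k=\sum_{j\le k}c_j,\qquad s_k=\Big(\sum_{j\le k}c_j^2\Big)^{1/2},\qquad \gamma_k=\frac{s_k}{t_k}.$$

Suppose that for some $M\ge1$,

$$c_j\le Mc_k\quad\text{whenever } j\le k. \tag{1.4}$$

This covers all nondecreasing parameter sequences and all those with $c_\infty<\infty$. We prove that Rockafellar's theorem remains true when $\theta_k=o(\gamma_k)$, and that no other nonincreasing tolerances will do. The threshold $\gamma_k$ has order $k^{-1/2}$ for bounded $c_k$, order $k^{-(1-\alpha)/2}$ for $c_k=\exp(k^\alpha)$ with $0<\alpha<1$, and order $1$ for geometrically growing $c_k$.

When $c_\infty<\infty$, the two conclusions have different thresholds. Among nonincreasing tolerances, (D) requires exactly $o(k^{-1/2})$, while (L) requires exactly $O(k^{-1/2})$. Without (1.4), square summability suffices, and nothing weaker works for all parameter sequences. We do not characterize nonmonotone tolerances for prescribed $c_k$, nor settle the borderline $\theta_k=O(\gamma_k)$ for (L) when $c_\infty=\infty$.

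The obstacle is slow rotation, which makes a path long enough for small relative errors to displace it substantially. We show that rotations at widely separated speeds occupy nearly orthogonal directions. Over longer periods the path is nearly self-contracted, and a method going back to Manselli and Pucci [9] applies. Together these facts give the weighted length estimate on which the results rest.

Section 3 treats subgradient mappings. Section 4 supplies the variable-metric form of the directional theorem, which was left open at the end of [12].

## 2 Central results

For any finite or infinite sequence $\{z^k\}$, put

$$y^k=P_k(z^k),\qquad q^k=z^k-y^k,\qquad w^k=q^k/c_k\in T(y^k),\qquad e^k=z^{k+1}-y^k.$$

Then $y^{k-1}-y^k=q^k-e^{k-1}$. If $\theta_k\le\frac12$, the test (1.2) gives $\|e^k\|\le2\theta_k\|q^k\|$. For an interval $J$ of indices, define

$$D(J)=\operatorname{diam}\{z^k,y^k,z^{k+1}\mid k\in J\},\quad E(J)=\sum_{k\in J}\|e^k\|,\quad Q(J)=\Big(\sum_{k\in J}\|q^k\|^2\Big)^{1/2}.$$

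Let $E_k=E([k,\infty))$ be the error remaining at step $k$.

If $w\in T(x)$, then $x=P_k(x+c_kw)$, and nonexpansiveness gives

$$\|y^k-x\|\le\|z^k-x\|+c_k\|w\|. \tag{2.1}$$

In particular, for $x\in Z$ and an interval $J$ starting at $k$,

$$\|z^l-x\|\le\|z^k-x\|+E([k,l))\quad(l\ge k),\qquad D(J)\le2\big(\|z^k-x\|+E(J)\big). \tag{2.2}$$

Next let $J$ be finite, and let $x$ be any point within distance $R$ of all the points defining $D(J)$. Summing the identity $\|z^k-x\|^2-\|y^k-x\|^2=\|q^k\|^2+2\langle q^k,y^k-x\rangle$ yields

$$Q(J)^2+2\sum_{k\in J}\langle q^k,y^k-x\rangle\le R^2+2RE(J). \tag{2.3}$$

Take for $x$ the mean of the points $y^k$ with weights $c_k$. The sum in (2.3) is then a positive multiple of $\sum_{j,k\in J}c_jc_k\langle w^j-w^k,y^j-y^k\rangle\ge0$. Hence

$$Q(J)^2\le D(J)^2+2D(J)E(J). \tag{2.4}$$

The first theorem reduces our question to a comparison of $E_k$ with $r_k$.

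**Theorem 2.1 (control by the remaining error).** *Consider a run with $\theta_k\to0$.*

*(a) The second limit in (D) holds. The first holds if $E_k=o(r_k)$.*

*(b) If the first limit in (D) holds, then (1.3) implies (L).*

*(c) Under (1.3), $\liminf E_k/r_k=0$ implies $E_k=o(r_k)$.*

**Proof.** Take $\bar z=0$, and write $u^k=z^k/r_k$ and $\pi_k=E_k/r_k$. We have $q^k\ne0$ and $z^k-z^{k+1}=q^k+o(\|q^k\|)$. Also $y^k\to0$ and $\langle q^k,x-y^k\rangle\le0$ for $x\in Z$. This proves the second limit in (D).

Suppose $\pi_k\to0$ and $u^k\to\zeta$ along a subsequence. For $x\in Z$ and $\tau>0$, convexity puts $\tau r_kx$ in $Z$ for large $k$. Apply (2.2) to this point, let $l\to\infty$, and divide by $r_k$. In the limit, $\|\tau x\|\le\|\zeta-\tau x\|$. Since $\tau$ is arbitrary, $\langle\zeta,x\rangle\le0$, so $\zeta\in N$. This proves (a).

Now assume (1.3), and let $\rho<1$ be the right side of (L). Suppose $u^{k+1}\to\zeta\in N$ and $r_{k+1}/r_k\to\rho'>0$ along a subsequence. Monotonicity gives

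$$\|y^k\|^2+c_k^2\|w^k\|^2\le r_k^2.$$

Thus $\|e^k\|=o(r_k)$ and $y^k/r_{k+1}\to\zeta$. Condition (1.3) eventually applies to $(y^k,w^k)$, so

$$a\|w^k\|\ge\operatorname{dist}(y^k,Z)\ge\langle\zeta,y^k\rangle=(1+o(1))r_{k+1}.$$

The two displays give $\rho'\le\rho$, which proves (b).

Both arguments apply to arbitrary subsequences. So, for fixed $\rho_1\in(\rho,1)$, there is $\eta_0>0$ such that $r_{k+1}\le\rho_1r_k$ whenever $k$ is large and $\pi_{k+1}\le\eta_0$. Moreover

$$\pi_k=\|e^k\|/r_k+\pi_{k+1}r_{k+1}/r_k.$$

For each $\eta\in(0,\eta_0]$ and all sufficiently large $k$, it follows that $\pi_{k+1}\le\eta$ implies $\pi_k\le\eta$. Backward induction from arbitrarily late indices proves (c). □

We need a length bound for sequences that are self-contracted up to additive defects. Its proof adapts the method of [9], [3] and [4] by recording the defects in an extra coordinate.

**Lemma 2.2 (nearly self-contracted sequences).** *Suppose $x^0,\dots,x^p\in\mathcal H$ and $\eta_i\ge0$ satisfy*

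$$\|x^{i+1}-x^l\|\le\|x^i-x^l\|+\eta_i\quad\text{whenever } i+1<l.$$

*Then $\sum_i\|x^{i+1}-x^i\|\le C_n\big(\operatorname{diam}\{x^i\}+\sum_i\eta_i\big)$, where $C_n$ depends only on $n$.*

**Proof.** Put $A=2(n+2)$ and $X^i=(x^i,A\sum_{j<i}\eta_j)\in\mathcal H\times\mathbb R$. For $i<j\le l$ we have $\|x^j-x^l\|\le\|x^i-x^l\|+\sigma$, where $\sigma=\eta_i+\dots+\eta_{j-1}$. Squaring gives

$$\langle x^j-x^i,x^l-x^i\rangle\ge\tfrac12\|x^j-x^i\|^2-\sigma\|x^l-x^i\|-\tfrac12\sigma^2.$$

The extra coordinates of $U=X^j-X^i$ and $V=X^l-X^i$ have product at least $A^2\sigma^2$. Therefore

$$\langle U,V\rangle\ge\tfrac12\|U\|^2-A^{-1}\|U\|\|V\|.$$

Fix $i$ with $d_i=\|X^{i+1}-X^i\|>0$. The vectors $X^l-X^i$ with $l>i$ then have length at least $d_i/4$, and their unit vectors have pairwise inner products at least $-1/A$. By Carathéodory's theorem, every convex combination of these unit vectors has squared norm at least $1/(n+2)-1/A=1/A$. Hence some unit vector has inner product at least $\kappa=A^{-1/2}$ with all of them.

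Fix a finite $\kappa/2$-net of the unit sphere, independently of $i$. For each $\xi$ in the net, $\min_{l\ge i}\langle\xi,X^l\rangle$ is nondecreasing in $i$, with total increase at most $\operatorname{diam}\{X^i\}$. For some $\xi$ in the net, it increases by at least $\kappa d_i/8$ from $i$ to $i+1$. Summation over $i$ proves the lemma. □

Through Theorem 2.4, assume (1.4) and

$$\|e^k\|\le\mu\gamma_k\|q^k\|\quad\text{for all }k. \tag{2.5}$$

The letter $C$ denotes positive constants that depend only on $n$, $M$ and an upper bound for $\mu$.

Divide the indices into *blocks* $I_m=\{k\mid2^m\le s_k<2^{m+1}\}$. Empty blocks are omitted from all sums. For a nonempty block with first index $i$, put

$$L_m=2^{-m}t_i\ge1,\qquad b_m=L_m^{-1}\sum_{k\in I_m}\|q^k\|.$$

For $k\in I_m$ we have $4^m\le s_i^2\le Mc_kt_i$, so $c_k\ge2^m/(ML_m)$. Since $\sum_{I_m}c_k^2\le4^{m+1}$, it follows that

$$|I_m|\le4M^2L_m^2,\qquad \sum_{I_m}c_k\le4M2^mL_m,\qquad \max_{I_m}\gamma_k\le\frac2{L_m},\qquad \sum_{I_m}\gamma_k^2\le16M^2. \tag{2.6}$$

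For an interval $J\subset I_{m-1}\cup I_m$, the Cauchy–Schwarz inequality gives $E(J)\le CQ(J)$. Using (2.4) and (2.6), we obtain

$$Q(J)\le CD(J),\qquad b_m\le CD(I_m),\qquad E(I_m)\le2\mu b_m. \tag{2.7}$$

Monotonicity gives $\langle w^k-w^{k+1},c_{k+1}w^{k+1}-e^k\rangle\ge0$, and therefore

$$\|w^{k+1}\|^2+\tfrac12\|w^{k+1}-w^k\|^2\le\|w^k\|^2+2\|e^k\|^2/c_{k+1}^2\le(1+C\gamma_k^2)\|w^k\|^2. \tag{2.8}$$

Given $k\in I_m$, let $J$ consist of the indices $j\le k$ in $I_{m-1}\cup I_m$. Then $\sum_Jc_j^2\ge4^m-4^{m-1}$, and (2.8) gives $\|w^k\|\le C\|w^j\|$ for $j\in J$. By (2.7),

$$\|w^k\|\le C2^{-m}D(I_{m-1}\cup I_m)\qquad(k\in I_m). \tag{2.9}$$

When $L_m$ is large and $b_m$ is comparable to $D(I_m)$, the path in block $m$ is much longer than its diameter. The dimension limits how often this can happen.

**Lemma 2.3 (separated scales of rotation).** *There is $\lambda_0\in(0,\frac12)$, depending only on $n$, $M$ and an upper bound for $\mu$, with the following property. For $0<\lambda\le\lambda_0$, there are no nonempty blocks with numbers $m_0<\dots<m_n$ and values $R_0\ge\dots\ge R_n>0$ such that*

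$$D(I_{m_i-1}\cup\dots\cup I_{m_n})\le R_i,\qquad b_{m_i}\ge\lambda R_i,\qquad L_{m_i}\ge\lambda^{-4}R_0/R_n$$

*for all $i$, and $2^{m_{i+1}-m_i}\ge\lambda^{-4}$ for $i<n$.*

**Proof.** Suppose such blocks exist. Fix $i$, and write $m=m_i$, $L=L_m$, $R=R_i$ and $\delta=2^{-m}R$.

We first find many long chords in this block. By (2.9), $\|w^k\|\le C\delta$ on $I_m$. Summing (2.8) over consecutive pairs in $I_m$ gives $\sum\|w^{k+1}-w^k\|^2\le C\delta^2$. By (2.6), then, $\sum\|w^{k+1}-w^k\|\le CL\delta$.

Remove the first index of $I_m$. Cut the rest into intervals $J$, starting a new interval whenever $w^k$ differs by more than $\lambda\delta/(16M)$ from its value at the start of the current one. There are at most $CL/\lambda$ intervals. Their chords

$$h_J=\sum_{k\in J}(y^{k-1}-y^k)=\sum_{k\in J}(q^k-e^{k-1})$$

are differences of points $y^k$ with $k\in I_m$. On each interval,

$$\Big\|\sum_Jq^k\Big\|\ge\sum_J\|q^k\|-\frac{\lambda\delta}{8M}\sum_Jc_k.$$

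Thus (2.6) and (2.7) give, for small $\lambda$,

$$\sum_J\|h_J\|\ge Lb_m-R-\tfrac12\lambda RL-E(I_m)\ge\tfrac12\lambda RL-CR\ge\tfrac14\lambda RL.$$

Call a chord *long* if $\|h_J\|\ge\lambda^2R/C_1$. For a large enough constant $C_1$, the long chords have total length at least $\lambda RL/8$.

Next we compare with a later selected block, with data $m'$ and $R'$. For $l\in I_{m'}$ and $k\in I_m$, monotonicity gives $\langle q^k,y^k-y^l\rangle\ge-c_kR\|w^l\|$. By (2.3), the sum of these inner products over $k\in I_m$ is at most $CR^2$. Hence, by (2.6) and (2.9),

$$\sum_{k\in I_m}|\langle q^k,y^k-y^l\rangle|\le CR^2+CRR'L\,2^{m-m'}\le C\lambda^4RR'L.$$

Apply this to both endpoints of a long ch$\,$ord $h'$ of $I_{m'}$. Since $E(I_m)\|h'\|\le CR^2$, we get $\sum_J|\langle h_J,h'\rangle|\le C\lambda^4RR'L$, and so

$$\sum_J\|h_J\|\,|\cos(h_J,h')|\le C\lambda^2RL.$$

The length-weighted mean of $|\cos(h_J,h')|$ over the long chords of $I_m$ is therefore at most $C\lambda$.

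Working backward from $m_n$, we can now choose one long chord in each block so that all pairwise cosines have absolute value at most $nC\lambda$. For small $\lambda$, these $n+1$ vectors are linearly independent, which is impossible. □

Consider a range of consecutive blocks that, together with the preceding block, has diameter at most $R$. Apply Lemma 2.3 with all $R_i=R$. For $0<\nu\le\lambda_0$, at most $n\lceil4\log_2(1/\nu)\rceil$ blocks in the range satisfy both $b_m\ge\nu R$ and $L_m\ge\nu^{-4}$. Integration in $\nu$ gives

$$\sum_m\min\{b_m,\lambda R\}=R\int_0^\lambda\#\{m\mid b_m\ge\nu R\}\,d\nu\le R\Big(C\sqrt\lambda+\sum_mL_m^{-1/4}\Big) \tag{2.10}$$

for $\lambda\le\lambda_0$. Since $b_m\le CR$, the choice $\lambda=\lambda_0$ yields

$$\sum_mb_m\le CR\Big(1+\sum_mL_m^{-1/4}\Big). \tag{2.11}$$

The last sum can diverge when $c_k$ grows quickly. Lemma 2.2 lets us remove it.

**Theorem 2.4 (weighted length).** *Under (1.4), there are $\mu_0>0$ and $C$, depending only on $n$ and $M$, such that any finite sequence satisfying (2.5) with $\mu\le\mu_0$ has*

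$$\sum_{k=0}^K\gamma_k\|q^k\|\le C\,D([0,K]).$$

**Proof.** Assume $\mu\le1$, and write $D=D([0,K])$ and $E=E([0,K])$. Let $A\ge2$ be a number to be chosen. The constants $C$ below do not depend on it.

Combine consecutive blocks into groups $G_0,G_1,\dots$ as follows. If $G_j$ begins at index $i_j$, the first index of block $I_{g_j}$, then $G_{j+1}$ begins with the first nonempty block $I_m$ for which $2^m\ge At_{i_j}$. Put $G_{-1}=\emptyset$ and $S=\sum_jD(G_j)$.

A nonempty block in $G_j$ has $2^m<At_{i_j}$ and $L_m\ge2^{-m}t_{i_j}$. The sum of $L_m^{-1/4}$ over the group is therefore at most $CA^{1/4}$. Applying (2.11) to each group, with $R=D(G_{j-1})+D(G_j)$, gives

$$\sum_mb_m\le CA^{1/4}S,\qquad E\le C\mu A^{1/4}S. \tag{2.12}$$

Let $\omega_j$ be the largest $\|w^k\|$ in the groups $G_l$ with $l\ge j+2$, or $0$ if there are none. For such $l$, the construction and (2.9) give

$$\sum_{k\in G_j}c_k\le t_{i_{j+1}}\le A^{-(l-j-1)}2^{g_l},\qquad \max_{k\in G_l}\|w^k\|\le C2^{-g_l}\big(D(G_{l-1})+D(G_l)\big).$$

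Summing a geometric series, we obtain

$$F:=\sum_j\omega_j\sum_{k\in G_j}c_k\le CS/A.$$

For $j\ge1$, let $Y_j$ consist of $y^{i_j-1}$ and the points $y^k$ with $k\in G_j$. Then $S\le D+\sum_{j\ge1}\operatorname{diam}Y_j+4E$. Within each residue class of $j$ modulo $3$, choose points $x^j\in Y_j$ successively, the first arbitrarily, so that $\|x^j-x^{j-3}\|\ge\frac12\operatorname{diam}Y_j$.

If $1\le k\in G_j$ and the index $p$ lies in a group numbered at least $j+2$, then (2.1) gives

$$\|y^k-y^p\|\le\|y^{k-1}-y^p\|+\|e^{k-1}\|+c_k\omega_j.$$

The steps leading to $x^j$ lie in groups numbered at most $j$, while later points of its class come from groups numbered at least $j+2$. Each of the three selected sequences therefore satisfies Lemma 2.2 with total defect at most $E+F$. It follows that

$$S\le C(D+E+F)\le CD+C(\mu A^{1/4}+A^{-1})S.$$

Choose $A$ large and then $\mu_0$ small, so that the last term is at most $S/2$. The theorem follows from (2.12), since $\sum\gamma_k\|q^k\|\le2\sum b_m$. □

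We can now prove the main result.

**Theorem 2.5 (direction and rate under relative errors).** *A run satisfies (D), and satisfies (L) whenever (1.3) holds at its limit, in each of these cases:*

*(a) $\sum\theta_k^2<\infty$;*

*(b) (1.4) holds and $\theta_k=o(\gamma_k)$;*

*(c) $c_\infty<\infty$, $\theta_k=O(k^{-1/2})$, and (1.3) holds at the limit.*

**Proof.** In every case $\theta_k\to0$. By Theorem 2.1, it suffices to show that $E_k=o(r_k)$.

(a) Let $J=[k,l]$ with $k$ large. By (2.4) and (2.2),

$$E(J)\le2\Big(\sum_{j\ge k}\theta_j^2\Big)^{1/2}Q(J)\le6\Big(\sum_{j\ge k}\theta_j^2\Big)^{1/2}\big(r_k+E(J)\big).$$

Absorb the last term and let $l\to\infty$.

(b) Restart the sequence at $k$, and let $s_j',t_j',\gamma_j'$ be formed from $c_k,\dots,c_j$. From (1.4),

$$\Big(\sum_{i<k}c_i^2\Big)t_j'\le M\Big(\sum_{i<k}c_i\Big)(s_j')^2.$$

Hence $s_j^2t_j'\le Mt_j(s_j')^2$, and $\gamma_j\le\sqrt M\gamma_j'$. The restarted sequence satisfies (2.5) with $\mu_k=2\sqrt M\sup_{j\ge k}\theta_j/\gamma_j$, which tends to $0$. Theorem 2.4 and (2.2) give $E(J)\le C\mu_k(r_k+E(J))$ for $J=[k,l]$, and we finish as in (a).

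(c) Constants may now depend on the run. After dropping finitely many terms, we have (2.5) for some $\mu$, not necessarily small. All late blocks are nonempty, and $L_m$ has order $2^m$. Put

$$R_m=D(I_{m-1}\cup I_m\cup\cdots),\qquad F_m=E(I_m\cup I_{m+1}\cup\cdots).$$

By (2.7) and (2.11),

$$F_m\le2\mu\sum_{l\ge m}b_l\le CR_m<\infty. \tag{2.13}$$

In view of Theorem 2.1(c), we need only exclude $\liminf E_k/r_k>0$. In that event, (2.2) gives $D([k,\infty))\le CE_k$ for large $k$. For an interval $J\subset I_m$ starting at $k$, (2.7) then gives

$$E(J)\le C\Big(\sum_J\gamma_j^2\Big)^{1/2}E_k.$$

Since $\gamma_j\to0$ and $\sum_{I_m}\gamma_j^2\le16M^2$, each late block splits into boundedly many intervals, each carrying at most half the error remaining at its start. Thus $F_m\le CF_{m+1}$. Together with $R_m\le CF_{m-1}$ and (2.13), this yields

$$R_m\le CR_{m+1},\qquad R_m\le C\sum_{l\ge m}b_l. \tag{2.14}$$

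Compare the second inequality with (2.10). There is a fixed $\lambda\in(0,\lambda_0]$ such that, for every large $m$, some $l\ge m$ has $b_l\ge\lambda R_m$. This $l$ also satisfies $b_l\ge\lambda R_l$ and, by (2.7), $R_l\ge\lambda R_m/C$.

Repeat the choice with $m$ replaced by $l+\lceil4\log_2(1/\lambda)\rceil$, until $n+1$ blocks have been selected. By (2.14), the ratios of their values $R_l$ are bounded independently of the starting block. Since $L_l\to\infty$, a sufficiently late start contradicts Lemma 2.3. □

The stopping rule of [12, Theorem 2.3] implies (1.2) with summable $\theta_k$, so case (a) already contains that theorem. The error estimates in (a) and (b) use only that $\bar z\in Z$. For globally maximal monotone $T$ with $Z\neq\emptyset$, they show that the errors are summable. Convergence then follows from [11, Theorem 1] and need not be assumed in these two cases.

We turn to necessity. The construction joins infinitely many slow planar rotations. A single such rotation is the known worst case for the residual of the exact algorithm [5].

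**Theorem 2.6 (failure beyond the thresholds).** *For any $c_k$ as in (1.1) and $\theta_k\in[0,1]$, let*

$$\Lambda=\limsup_{k\to\infty}\ s_k^{-1}\sum_{j\le k}c_j\theta_j.$$

*(a) If $\Lambda>0$, some maximal monotone mapping on $\mathbb R^3$ has a run that violates (D).*

*(b) If $\Lambda=\infty$, some maximal monotone mapping on $\mathbb R^3$ has a run with $\sum r_k=\infty$, although (1.3) holds at its limit.*

*In both cases the errors $\|e^k\|$ are summable.*

**Proof.** Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. Start with $\rho_1=\beta_1=1$, $\rho_2=1/16$ and $k_1=0$. For $j\ge2$, put $\Lambda_j=\Lambda/2$ if $\Lambda<\infty$, and $\Lambda_j=1/\rho_j$ otherwise. Since $s_k\to\infty$, we can choose first $h_j>k_{j-1}$ and then $k_j\ge h_j$ so that

$$s_{h_j-1}\ge\frac2{\beta_{j-1}\rho_j},\qquad \sum_{k=h_j}^{k_j}c_k\theta_k\ge\Lambda_js_{k_j}.$$

Set $\beta_j=1/(2s_{k_j})$ and $\rho_{j+1}=\rho_j/(16t_{k_j})$. Both $\beta_j$ and $\rho_j$ at least halve at each stage.

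Let $U_j$ be the inverse of the monotone mapping $v\mapsto\mathrm i\beta_jv+N_{\{|v|\le\rho_j\}}(v)$. Explicitly,

$$U_j(w)=\frac{w}{\nu+\mathrm i\beta_j},\qquad \nu=\big(\max\{0,|w|^2/\rho_j^2-\beta_j^2\}\big)^{1/2}.$$

We have $|U_j(w)|=\min\{|w|/\beta_j,\rho_j\}$. The quotient $U_j(w)/w$ lies in the closed fourth quadrant, and is purely imaginary when $|w|\le\beta_j\rho_j$. Thus $V=\sum_jU_j$ is continuous and monotone, hence maximal monotone, and

$$|U_j(w)|\le|V(w)|\le2|w|/\beta_j+2\rho_{j+1}, \tag{2.15}$$

$$\langle V(w),w\rangle\le2\rho_{j+1}|w|\quad\text{if }|w|\le\beta_j\rho_j. \tag{2.16}$$

Apply the exact algorithm to $V^{-1}$, starting from $v^0=1$. Then $v^k=v^{k+1}+c_kw^k$ and $v^{k+1}=V(w^k)$. As in Brézis and Lions [2], $|v^k|$ and $|w^k|$ are nonincreasing and $\sum c_k^2|w^k|^2\le1$, so $|w^k|\le1/s_k$. Since $V$ vanishes only at $0$, we have $0\neq v^k\to0$. By (2.15) and the choice of $h_j$,

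$$|v^{h_j}|\le3\rho_j. \tag{2.17}$$

We claim that $|w^{k_j}|\ge\beta_j\rho_j/4$. This is clear unless there is a first index $p\le k_j$ with $|w^p|\le\beta_j\rho_j$. In that case $|v^p|\ge\rho_j$, either by (2.15) or because $p=0$. By (2.16),

$$|v^p|^2-|v^{k_j+1}|^2\le s_{k_j}^2\beta_j^2\rho_j^2+4t_{k_j}\rho_{j+1}\beta_j\rho_j\le\tfrac38\rho_j^2.$$

Hence $\frac34\rho_j\le|v^{k_j+1}|\le2|w^{k_j}|/\beta_j+\frac18\rho_j$, which proves the claim. The allowances $\alpha_k=\theta_k|v^k-v^{k+1}|$ consequently satisfy

$$\sum_{k=h_j}^{k_j}\alpha_k\ge\Lambda_j\rho_j/8. \tag{2.18}$$

(a) Let $T(x,v)=\{0\}\times V^{-1}(v)$. Then $Z=\mathbb R\times\{0\}$, and $N=\{0\}\times\mathbb C$ at the origin. By (2.18), we can choose $x_k\downarrow0$ with $0\le x_k-x_{k+1}\le\alpha_k$, decreasing by exactly $\min\{1,\Lambda_j\}\rho_j/8$ over the steps $h_j,\dots,k_j$ and staying constant otherwise. Then $z^k=(x_k,v^k)$ is a run with errors $x_k-x_{k+1}$. By (2.17), the ratios $x_{h_j}/|v^{h_j}|$ stay away from $0$, so (D) fails.

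(b) Let $K=\{(x,v)\mid|v|\le x\}$, and add $I-\operatorname{proj}_K=\operatorname{proj}_{-K}$ to the mapping in (a). The sum $T$ is maximal monotone. Every element of $T(z)$ has first component of absolute value at least $\operatorname{dist}(z,K)/\sqrt2$. It follows that $Z=[0,\infty)\times\{0\}$, and $N=\{x\le0\}$ at the origin. If $x\le\|z\|/2$, then $\operatorname{dist}(z,K)\ge\|z\|/4$. So (1.3) holds with $\varepsilon=\frac12$ and $a=6$.

Now (2.18) gives $\sum\alpha_k=\infty$. Define $x_0=1$ and $x_{k+1}=\max\{|v^{k+1}|,x_k-\alpha_k\}$. Then $x_k\downarrow0$ and $(x_k,v^{k+1})\in K$, so $P_k(x_k,v^k)=(x_k,v^{k+1})$. Again $z^k=(x_k,v^k)$ is a run with errors $x_k-x_{k+1}$. Its length is at least $\sum\alpha_k=\infty$, and therefore $\sum r_k=\infty$. □

Say that the tolerances *guarantee* (D), for given parameters, if (D) holds in every run of every maximal monotone mapping in finite dimensions. They *guarantee* (L) if (L) holds in all such runs whose limits satisfy (1.3).

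**Corollary 2.7 (exact thresholds).**

*(a) Tolerances guarantee (D) for all parameters in (1.1) if and only if $\sum\theta_k^2<\infty$. The same is true of (L).*

*(b) For given parameters satisfying (1.4), nonincreasing tolerances guarantee (D) if and only if $\theta_k=o(\gamma_k)$. They then guarantee (L) too.*

*(c) For given parameters with $c_\infty<\infty$, nonincreasing tolerances guarantee (L) if and only if $\theta_k=O(k^{-1/2})$.*

**Proof.** Sufficiency is Theorem 2.5. For nonincreasing tolerances, $\Lambda\ge\limsup\theta_k/\gamma_k$, so Theorem 2.6 gives necessity in (b) and (c).

If $\sum\theta_k^2=\infty$, partition the indices into consecutive finite intervals $J_1,J_2,\dots$ with $\sum_{J_m}\theta_k^2\ge m$. Put $c_k=m+A_m\theta_k$ on $J_m$. As $A_m\to\infty$ with earlier choices fixed, the quotient defining $\Lambda$, taken at the end of $J_m$, tends to $(\sum_{J_m}\theta_k^2)^{1/2}$. Choosing the $A_m$ successively large gives $c_k\to\infty$ and $\Lambda=\infty$. □

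## 3 Specialization to subgradient mappings

Let $T=\partial f$, where $f$ is variationally convex at $\bar z$ for the subgradient $0$ in the sense of [12, Section 3]. We use only one consequence: near $(\bar z,0)$, the graph of $\partial f$ agrees with the subgradient graph of a proper lower semicontinuous convex function. In studying a run converging to $\bar z$, we may therefore take $f$ to be convex.

Exact proximal sequences of convex functions are self-contracted, and bounded ones have finite length [3]. A form of that fact allowing errors removes the weights from Theorem 2.4.

**Theorem 3.1 (vanishing tolerances in minimization).** *In this setting, for any parameters in (1.1), every run converging to $\bar z$ with $\theta_k\to0$ satisfies (D), and satisfies (L) under (1.3).*

**Proof.** We show that, for every finite interval $J$,

$$\sum_{k\in J}\|q^k\|\le C\big(D(J)+E(J)\big), \tag{3.1}$$

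with $C$ depending only on $n$. Put $\sigma_k=\sum_{j<k}\|e^j\|$ and $X^k=(y^k,A\sigma_k)$, with $A>0$ to be chosen.

For $l>k$, the point $x=P_l\cdots P_{k+1}(y^k)$ has $f(x)\le f(y^k)$ and $\|y^l-x\|\le\sigma_l-\sigma_k$. The subgradient inequality gives $\langle q^k,x-y^k\rangle\le0$. Hence

$$\langle q^k,y^l-y^k\rangle\le A^{-1}\|q^k\|\,\|X^k-X^l\|.$$

It follows that $\|X^k+(q^k,0)-X^l\|\ge\|X^k-X^l\|-A^{-1}\|q^k\|$. The point $X^k+(q^k,0)$ is within $(1+A)\|e^{k-1}\|$ of $X^{k-1}$, so

$$\|X^k-X^l\|\le\|X^{k-1}-X^l\|+A^{-1}\|q^k\|+(1+A)\|e^{k-1}\|.$$

Lemma 2.2 in dimension $n+1$ now gives

$$\sum_J\|q^k\|\le D(J)+E(J)+C_{n+1}\Big(D(J)+(1+2A)E(J)+A^{-1}\sum_J\|q^k\|\Big).$$

Taking $A=2C_{n+1}$ proves (3.1).

For $J=[k,l]$ and large $k$, (3.1) and (2.2) yield $E(J)\le C\sup_{j\ge k}\theta_j\,(r_k+E(J))$. Thus $E_k=o(r_k)$, and Theorem 2.1 applies. □

The condition $\theta_k\to0$ cannot be weakened for (D). For $f(x,v)=v^2/2$ on $\mathbb R^2$, take $v_0=1$, $v_{k+1}=v_k/(1+c_k)$ and $x_{k+1}=x_k-\theta_k(v_k-v_{k+1})$. This is a run whose steps are parallel to $(\theta_k,1)$, whereas $N=\{0\}\times\mathbb R$.

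## 4 Generalization to variable metrics

Let $B_k$ be self-adjoint and positive-definite, and suppose $B_k$ converges to a positive-definite $B$. With $\|z\|_{B_k}=\langle z,B_kz\rangle^{1/2}$, replace (1.2) by

$$\|z^{k+1}-P_k'(z^k)\|_{B_k}\le\theta_k\|z^{k+1}-z^k\|_{B_k},\qquad P_k'=(I+c_kB_k^{-1}T)^{-1}. \tag{4.1}$$

In this section (1.3), (D) and (L) refer to the mapping $B^{-1}T$ and the inner product $\langle z,Bz'\rangle$. The normal cone becomes $B^{-1}N$, and the estimate in (1.3) becomes $\operatorname{dist}_B(z,Z)\le a\|w\|_{B^{-1}}$ for $w\in T(z)$.

**Theorem 4.1 (direction and rate with variable metrics).** *Let $z^k\notin Z$ satisfy (4.1) and converge to $\bar z\in Z$. Then (D) holds, and (1.3) implies (L), in each of these cases:*

*(a) $\sum\|B_{k+1}-B_k\|<\infty$ and $\sum\theta_k^2<\infty$;*

*(b) one of the cases of Theorem 2.5 holds with $\theta_k+\|B_k-B\|$ in place of $\theta_k$;*

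*(c) $T$ is as in Section 3 and $\theta_k\to0$.*

**Proof.** Changing the inner product and translating, we may assume $B=I$ and $\bar z=0$. Put $p^k=P_k'(z^k)$. Then $p^k=P_k\big(p^k+B_k(z^k-p^k)\big)$, so

$$\|p^k-P_k(z^k)\|\le\|B_k-I\|\,\|z^k-p^k\|.$$

A tail of the sequence is therefore a fixed-metric run with tolerances $O(\theta_k+\|B_k-I\|)$, which tend to $0$. Cases (b) and (c) follow from Theorems 2.5 and 3.1. In case (a), Theorem 2.1 leaves only the first limit in (D) to be proved.

For $x\in Z$, firm nonexpansiveness gives

$$\|p^j-x\|_{B_j}^2+\|z^j-p^j\|_{B_j}^2\le\|z^j-x\|_{B_j}^2. \tag{4.2}$$

Consecutive norms differ by factors $1+O(\|B_{j+1}-B_j\|)$, whose tail products tend to $1$. With $E'_{k,l}=\sum_{j=k}^{l-1}\|z^{j+1}-p^j\|$, we obtain

$$\|z^l-x\|\le(1+o(1))\big(\|z^k-x\|+E'_{k,l}\big) \tag{4.3}$$

as $k\to\infty$, uniformly in $l\ge k$ and $x\in Z$.

Take $x=0$ and $R=r_k+E'_{k,l}$. All points $z^j,p^j,z^{j+1}$ with $k\le j<l$ have norm at most $CR$. Summing (4.2) gives

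$$\sum_{j=k}^{l-1}\|z^j-p^j\|^2\le C\Big(r_k^2+RE'_{k,l}+R^2\sum_{j\ge k}\|B_{j+1}-B_j\|\Big)\le CR^2.$$

By (4.1) and the Cauchy–Schwarz inequality, $E'_{k,l}\le C(\sum_{j\ge k}\theta_j^2)^{1/2}R$. Hence $E'_{k,\infty}=o(r_k)$.

Finally, apply (4.3) to $\tau r_kx$, where $x\in Z$ and $\tau>0$, and let $l\to\infty$. Every cluster point $\zeta$ of $z^k/r_k$ satisfies $\|\tau x\|\le\|\zeta-\tau x\|$, and so lies in $N$. □

Case (a) includes the metrics of [12, Section 4]. These have uniformly bounded inverses and satisfy $B_k\preceq\alpha_k^2B_{k-1}$, with $\alpha_k\ge1$ and $\prod\alpha_k<\infty$. They are therefore bounded, and the positive-semidefinite operators $\alpha_k^2B_{k-1}-B_k$ have summable traces. This gives bounded variation and a positive-definite limit. For minimization, case (c) shows that convergence of the metrics is enough, at any speed.
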